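\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\Mf}{\mathcal{M}_{\rm free}}
\newcommand{\Cf}{\mathcal{C}}
\newcommand{\Ob}{\mathcal{O}}

\begin{document}

\title{A Short Proof of the Workspace Convexity for Circular Tethered Robots in Planar Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the workspace convexity theorem of Yang, Xiong, and Wang.
The theorem concerns a circular robot of positive radius, tethered at its centre, which follows a locally shortest collision-free path in the plane.
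It states that the taut tether is longest at one of the two ends of the motion.
The obstacles may form any closed set, and the length of a taut tether is the infimum of the lengths in its homotopy class.
The proof consists of one cut.
Around an intermediate location of the robot we take an earlier and a later location at equal distances.
One of their two tethers meets their perpendicular bisector, and redirecting it along the bisector gives a shorter tether for the intermediate location.
The argument needs no derivatives, no tracking of tether-obstacle contacts, and no approximation of the obstacles.
\end{abstract}

\begin{IEEEkeywords}
Tethered Robots, Workspace Convexity, Shortest Homotopic Paths
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{ tether} supplies a mobile robot with power and data, at the price of a constraint that depends on the history of the motion: the cable winds around obstacles, and its length is limited.
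A planner may enforce this constraint by searching only through the \textit{workspace}, the configurations for which the cable is long enough~\cite{Kim2014}.

Yang, Xiong, and Wang~\cite[Theorem~22]{Yang2022} showed that, for a circular robot in the plane, only the first and the last configuration need to be checked.
If both lie in the workspace, then so does the whole locally shortest collision-free motion between them.
They call this the \textit{workspace convexity} and base their planners on it.
The difficulty of the theorem is that the robot and the tether see different obstacles.
The centre of the robot keeps one radius away from them, whereas the tether may touch them.

In this paper we prove the theorem, for any positive radius and any closed set of obstacles, from two elementary facts:
\begin{enumerate}
\item If a point sees the whole of a shortest collision-free arc, then the arc is farthest from that point only at its endpoints.
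\item If two tethers reach nearby locations by the same route, then one of them can be redirected along the perpendicular bisector of these locations without changing the route.
\end{enumerate}
The first fact is the case of a straight tether, and the second reduces the general case to it.

Section~\ref{sec:related} reviews earlier arguments, and Section~\ref{sec:model} fixes the model.
The entire proof is in Section~\ref{sec:convexity}.
Section~\ref{sec:solution} records the consequence for planning, Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:related}

We group the earlier results by the model of the robot, and then credit the tools that we use.

\subsection{Tether Length of a Point Robot}
For a point robot, the path and the tether are shortened in the same space, and the tether length is a convex function along the path.
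In a simple polygon this is due to Pollack, Sharir, and Rote~\cite{Pollack1989}, and it is an instance of the convexity of distance in CAT(0) spaces~\cite{Bridson1999}.
Teshnizi and Shell~\cite[Lemma~2]{Teshnizi2021} treat a tethered pair of point robots among polygons, by following the derivative of the cable length through the contact events.
Liu et al.~\cite{Liu2025} also argue through convexity, in a model where the robot and the tether share one free space.
Panov and Petrunin~\cite{Panov2026} prove a related convexity theorem for a thread pulled tight among moving points.
For a robot of positive radius the tether length need not be convex (Section~\ref{sec:examples}), so these statements do not carry over.

\subsection{Tether Length of a Circular Robot}
The only earlier proof for positive radius that we know is that of~\cite{Yang2022}.
It modifies the \textit{robot's path}.
Two auxiliary curves are obtained by truncating two moving families of locally shortest curves, one collision-free and one only obstacle-free.
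The argument involves the continuity and the homotopy class of the new path, two infinitesimal length comparisons, and an appeal to polygonal approximation for general obstacles.
We instead modify a single \textit{tether} by a single segment.
No lemma of~\cite{Yang2022}, and none of the results for point robots, is used.

\subsection{Shortest Homotopic Curves}
Taut curves are studied in~\cite{Hershberger1994} for polygonal regions and in~\cite{Hoehn2019} for arbitrary plane domains.
Our two lemmas draw on familiar ideas.
Lemma~\ref{lem:straight} starts from the fact that a shortest path bends only around an obstacle.
Lemma~\ref{lem:cut} is a form of the fact that a chord separates the universal cover of a planar region, which underlies~\cite{Hershberger1994}.
We prove it by the walk through two-coloured triangles that is known from Sperner's lemma and the game of Hex~\cite{Gale1979}.

\section{Problem Modelling}\label{sec:model}

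The model is that of~\cite{Yang2022}:
\begin{enumerate}
\item The obstacles, together with the outside of the environment, form a closed set $\Ob\subset\mathbb{R}^2$.
\item The robot is a disc of radius $r>0$ which can move in any direction.
\item The tether is taut, has no thickness, and joins a base point $p_0$ to the centre of the robot.
\end{enumerate}

\subsection{Terminologies and Notations}
The obstacle-free and the collision-free parts of the plane are
\begin{equation}
\begin{aligned}
\Mf&=\mathbb{R}^2\setminus\Ob,\\
\Cf&=\{p:\ |p-o|\geq r\ \text{for all } o\in\Ob\}.
\end{aligned}
\end{equation}
Curves are continuous, have finite length, and may cross themselves.
We write $g(\alpha)$ for the length of $\alpha$, $\alpha^{-1}$ for its reversal, $*$ for concatenation, and $[p,q]$ for the segment from $p$ to $q$.

\begin{definition}
(Homotopy and Taut Length) Let $U\subset\mathbb{R}^2$ be open.
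We write $\tau\simeq_U\alpha$ if the curves $\tau$ and $\alpha$ lie in $U$ and are homotopic in $U$ with fixed endpoints, and we put
\begin{equation}\label{eqn:taut}
\ell_U(\alpha)=\inf\{g(\tau):\ \tau\simeq_U\alpha\}.
\end{equation}
The subscript is omitted when $U=\Mf$.
\end{definition}

Polygonal curves $\tau$ suffice in~(\ref{eqn:taut}), because a finely inscribed polygonal curve is homotopic to the original and no longer.

\begin{remark}\label{rem:touch}
(Tethers Touching the Obstacles) The number $\ell(\alpha)$ is the length of the taut tether, written $g(S^{\Mf}_\alpha)$ in~\cite{Yang2022}.
\end{remark}

To match the two notations, first let $\Mf$ be a region bounded by finitely many disjoint polygons.
Then $S^{\Mf}_\alpha$ is the unique shortest curve homotopic to $\alpha$ in the closure of $\Mf$~\cite{Hershberger1994}, so its length is at most $\ell(\alpha)$.
Take a smooth, compactly supported vector field $V$ that vanishes on $\alpha$ and points strictly to the free side along every closed edge.
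For small $t>0$, the map $p\mapsto p+tV(p)$ sends the closure into $\Mf$, fixes $\alpha$, and stretches lengths by at most $1+O(t)$.
This gives the reverse inequality.
General obstacles are treated in~\cite{Yang2022} by polygonal approximation.
For these, $\ell(\alpha)$ is the limit of the taut lengths in any increasing sequence of open polygonal regions with union $\Mf$, since every homotopy has compact image.

\begin{definition}
(Configuration and Workspace) A configuration is a pair $(p,\alpha)$, where $p\in\Cf$ and $\alpha$ is a curve in $\Mf$ from $p_0$ to $p$, taken up to homotopy.
Given the maximum tether length $L$, the configuration is admissible if $\ell(\alpha)\leq L$.
The admissible configurations form the workspace.
\end{definition}

\begin{definition}
(Locally Shortest Path) A shortest arc is a non-constant curve in $\Cf$, of constant speed, such that no curve in $\Cf$ with the same endpoints is shorter.
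A path $\beta:[0,1]\to\Cf$ is locally shortest if it is constant, or if its restriction to some neighbourhood of each parameter is a shortest arc.
\end{definition}

A shortest arc visits no point twice, and its non-constant sub-arcs are again shortest arcs.

\subsection{Problem Statement}

\begin{problem}\label{prob:TR}
(Optimal Reconfiguration) Let $(p_1,\alpha_1)$ and $(p_2,\alpha_2)$ be admissible.
A motion between them is a path $\beta:[0,1]\to\Cf$ with $\alpha_1*\beta\simeq\alpha_2$.
The motion is admissible if
\begin{equation}\label{eqn:admissible}
\ell(\alpha_1*\beta|_{[0,s]})\leq L\quad\text{for all } s\in[0,1].
\end{equation}
Find a shortest admissible motion.
\end{problem}

\section{Convexity of the Tethered Robot Workspace}\label{sec:convexity}

The workspace convexity is the assertion that every locally shortest motion between admissible configurations satisfies~(\ref{eqn:admissible}).
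In~\cite{Yang2022} such a motion is written $S^{\Cf}_{\alpha_1^{-1}*\alpha_2}$.
We first treat a straight tether, then construct an alternative tether which ends with a straight piece, and finally combine the two.

\subsection{The Case of a Straight Tether}

\begin{lemma}\label{lem:straight}
(Farthest Point) Let $\sigma$ be a shortest arc, and let $z$ be a point such that $[z,y]\subset\Mf$ for every $y$ on $\sigma$.
Then every point of $\sigma$ farthest from $z$ is an endpoint of $\sigma$.
\end{lemma}

\begin{proof}
Suppose that a farthest point $w$ is not an endpoint.
Let $e=(w-z)/|w-z|$ be the upward direction, so that $w$ is the unique highest point of $\sigma$.
We claim that $o=w-re$ belongs to $\Ob$.

Let $B$ be any open disc centred at $w$.
Follow $\sigma$ from $w$ in both directions until it first meets a horizontal line slightly below $w$.
If the line is high enough, this gives a sub-arc $\sigma'\subset B$.
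The horizontal chord of $\sigma'$ is shorter than $\sigma'$, so it does not lie in $\Cf$: some $v\in\Ob$ is at distance less than $r$ from it.
The point $q$ of the chord nearest to $v$ is not an endpoint, as the endpoints are in $\Cf$.
Hence $v$ is on the vertical line through $q$.
This line meets $\sigma'$ in a point $q'$ at or above $q$, and
\begin{equation}
|v-q|<r\leq|v-q'|.
\end{equation}
These inequalities place $v$ between $q-re$ and $q'-re$, so that $v+re\in[q,q']\subset B$.
Since $B$ is arbitrarily small and $\Ob$ is closed, the claim follows.

If $|w-z|\geq r$, then $o\in[z,w]\subset\Mf$, a contradiction.
Otherwise $z$ lies strictly between $o$ and $w$, and every $y$ on $\sigma$ satisfies
\begin{equation}
r\leq|y-o|\leq|y-z|+|z-o|\leq|w-z|+|z-o|=r.
\end{equation}
Equality throughout forces $y=w$, although $\sigma$ is not constant.
\end{proof}

\subsection{Construction of an Alternative Tether}

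\begin{lemma}\label{lem:cut}
(Cut at the Bisector) Let $U$ be open, let $\Lambda$ be the perpendicular bisector of two distinct points $y_1,y_2$, and let $x\in\Lambda$.
Let $\tau_1,\tau_2$ be polygonal curves from $p_0$ to $y_1,y_2$ with
\begin{equation}\label{eqn:same}
\tau_1*[y_1,x]\simeq_U\tau_2*[y_2,x].
\end{equation}
Then some $\tau_i$ has an initial part $\tau$, ending at a point $z\in\Lambda$, such that $[z,x]\subset U$ and $\tau*[z,x]\simeq_U\tau_i*[y_i,x]$.
\end{lemma}

\begin{proof}
By~(\ref{eqn:same}), there is a continuous map $H$ from a square into $U$ whose two boundary halves trace these two curves piecewise linearly.
Triangulate the square finely, with all break points of the boundary among the vertices, and interpolate.
As $U$ is open, we may thus assume that $H$ is affine on each triangle.

Colour a vertex black if its image is closer to $y_1$ than to $y_2$, and white otherwise.
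Call an edge with both colours a \textit{door}.
Each door has exactly one point mapped into $\Lambda$, which we mark, and each triangle has either no door or two.
The part of the boundary that traces $[y_1,x]*[x,y_2]$ has exactly one door, whose marked point is the vertex corresponding to $x$.

Enter the square by this door, and leave each triangle by its other door.
No triangle is visited twice, so the walk ends at a different boundary door.
The marked point of that door corresponds to a point $z$ of some $\tau_i$; let $\tau$ be the part of $\tau_i$ up to it.
Join the successive marked points by segments and apply $H$.
This gives a curve $\lambda$ in $\Lambda\cap U$ from $x$ to $z$.
Since the square is simply connected, $\tau*\lambda^{-1}\simeq_U\tau_i*[y_i,x]$.
Finally, the image of $\lambda$ is an interval of the line $\Lambda$, and within this interval $\lambda^{-1}$ is homotopic to $[z,x]$.
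\end{proof}

\subsection{Proof of Convexity}

\begin{theorem}\label{thm:convexity}
(Workspace Convexity) Let $\Ob\subset\mathbb{R}^2$ be closed and $r>0$.
Let $(p_1,\alpha_1)$ and $(p_2,\alpha_2)$ be admissible, and let $\beta$ be a locally shortest path in $\Cf$ with $\alpha_1*\beta\simeq\alpha_2$.
Then
\begin{equation}
\ell(\alpha_1*\beta|_{[0,s]})\leq L\quad\text{for all } s\in[0,1].
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $\beta$ is not constant.
Fix $L'>L$, and choose the representatives $\alpha_1,\alpha_2$ shorter than $L'$.
A homotopy from $\alpha_1*\beta$ to $\alpha_2$ has compact image, so it takes place in a bounded open set $U$ with $\overline{U}\subset\Mf$.
Put
\begin{equation}
h(s)=\ell_U(\alpha_1*\beta|_{[0,s]}).
\end{equation}
Then $h(0),h(1)<L'$, and $h$ is continuous because $|h(s)-h(t)|\leq g(\beta|_{[s,t]})$.
It suffices to show that $h$ does not attain its maximum at any $s\in(0,1)$.
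Indeed, this gives $\ell(\alpha_1*\beta|_{[0,s]})\leq h(s)<L'$ for all $s$, and $L'>L$ is arbitrary.

Let $s\in(0,1)$ and $x=\beta(s)$, and let $D$ be the closed disc of radius $\delta$ about $x$.
Follow $\beta$ from $s$ in both directions until it first meets the boundary of $D$, at $y_1=\beta(s_1)$ and $y_2=\beta(s_2)$, where $s_1<s<s_2$.
For small $\delta>0$ these points exist and $\sigma=\beta|_{[s_1,s_2]}$ is a shortest arc.
We also take $\delta$ so small that $D\subset U$ and that all points within $\delta$ of $\overline{U}$ lie in $\Mf$.
The points $y_1,y_2$ are distinct, and their perpendicular bisector $\Lambda$ passes through $x$.

Consider the compact set $Z=\{z\in\Lambda:[z,x]\subset\overline{U}\}$.
For $z\in Z$ and $y$ on $\sigma$, the segment $[z,y]$ stays within $\delta$ of $[z,x]$, so it lies in $\Mf$.
By \textbf{Lemma~\ref{lem:straight}}, $|z-x|<|z-y_1|=|z-y_2|$.
Hence there is $c>0$ with
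\begin{equation}\label{eqn:gain}
|z-x|\leq|z-y_i|-c\quad\text{for all } z\in Z,\ i=1,2.
\end{equation}

Choose polygonal curves $\tau_i\simeq_U\alpha_1*\beta|_{[0,s_i]}$ with $g(\tau_i)<h(s_i)+c$.
Since $\sigma\subset D\subset U$ and $D$ is convex, both curves $\tau_i*[y_i,x]$ are homotopic in $U$ to $\alpha_1*\beta|_{[0,s]}$.
Take $i$, $\tau$, and $z$ from \textbf{Lemma~\ref{lem:cut}}.
Then $z\in Z$, and~(\ref{eqn:gain}) gives
\begin{equation}
\begin{aligned}
h(s)&\leq g(\tau)+|z-x|\\
&\leq g(\tau)+|z-y_i|-c\leq g(\tau_i)-c<h(s_i).
\end{aligned}
\end{equation}
So $h$ is not maximal at $s$.
\end{proof}

\section{Solution to the Reconfiguration Problem}\label{sec:solution}

The planners of~\cite{Yang2022} use the convexity through the following consequence, which corresponds to Theorem~23 and Corollary~24 there.
The existence of a motion is automatic in~\cite{Yang2022}, where every tether is assumed homotopic to a collision-free path.

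\begin{corollary}
(Optimal Reconfiguration) In \textbf{Problem~\ref{prob:TR}}, suppose that some motion exists.
Then a shortest motion exists, and every shortest motion is admissible.
The least tether length that permits it is $\max\{\ell(\alpha_1),\ell(\alpha_2)\}$.
\end{corollary}

\begin{proof}
The set $\Cf$ is closed, and two curves in $\Cf$ with the same endpoints are homotopic in $\Mf$ if they are uniformly closer than $r$.
So the Arzel\`a--Ascoli theorem and the lower semicontinuity of length give a shortest motion.
Any shortest motion, run at constant speed, is locally shortest, because a sub-arc of length less than $r$ and any shorter replacement lie in one obstacle-free disc.
Now apply \textbf{Theorem~\ref{thm:convexity}} with $\max\{\ell(\alpha_1),\ell(\alpha_2)\}$ in place of $L$.
A shorter tether would exclude one of the two end configurations.
\end{proof}

\section{Illustrations}\label{sec:examples}

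In both examples the only obstacle is the origin, and $p_0=(-2,0)$.

\subsection{The Tether Length Need Not Be Convex}
Let $r=1$, and let the robot start at $(-1,0)$ with a straight tether.
The path $(-\cos t,\sin t)$, $0\leq t\leq2\pi$, is locally shortest.
Along it the tether length is $\sqrt{5-4\cos t}$ for $t\leq\pi$, and equals $3$ once the tether has caught on the origin.
This function increases and then stays constant, so it is not convex.
It also attains its maximum at interior parameters.
This is why the proof works with $\ell_U$: keeping the tether slightly away from the obstacles removes the plateau.

\subsection{The Shape of the Robot Matters}
Replace the disc by a translating axis-parallel square of side $2$, tethered at its centre.
The centre must then avoid $(-1,1)^2$.
Let the robot reach $(1,0)$ by passing above the origin, and continue along the locally shortest path through $(1,-1)$ to $(0,-1)$.
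The tether lengths at these three points are $3$, $2+\sqrt2$, and $3$, so the conclusion of the theorem fails for $L=3$.
In our proof, the circular shape is used only in \textbf{Lemma~\ref{lem:straight}}.

\section{Conclusion}\label{sec:conclusion}

We have reproved the workspace convexity theorem of~\cite{Yang2022} for a circular robot of positive radius among an arbitrary closed set of planar obstacles.
The geometry is confined to the case of a straight tether, and the topology to one crossing of a perpendicular bisector.
The proof never needs to know the shape of a taut tether, or how that shape changes as the robot moves.

\end{document}
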